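# A Short Proof of the Convergence Rate of Differentially Private M-Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of Lei's convergence rate for M-estimators computed from a perturbed histogram. The assumptions are Lei's: data in $[0,1]^d$, a contrast whose gradient is bounded and Lipschitz near the true parameter, and a positive definite population Hessian there. The proof bounds the volume of the ball whose radius is the estimation error by a single integral, and then takes expectations. It uses no covering argument, empirical process theory or peeling. It also gives a finite-sample moment bound for every bandwidth, and shows that a slightly smaller bandwidth removes the logarithm from the rate.

## 1 Introduction

A histogram with Laplace noise added to its counts is differentially private, and so is any estimator computed from it. Lei [7] studied what this costs in M-estimation. His main result [7, Theorem 3] assumes the regularity conditions (A1)–(A3) recalled below and a bandwidth $h_n\asymp(\sqrt{\log n}/n)^{2/(d+2)}$. It states that the perturbed objective has a local minimizer within
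$$O_P\Big(n^{-1/2}\vee(\sqrt{\log n}/n)^{2/(d+2)}\Big)$$
of the true parameter.

The difficulty is uniformity in the parameter. At a fixed point, the error in the gradient of the objective is a sum of independent variables and is easy to control. But the estimator is a random point, and the objective need not be convex, since perturbed counts can be negative.

We show that the estimate at a fixed point is enough. If the estimator lands at distance $R$ from the truth, the error in the objective must change by order $R^2$ between the two points. Its gradient is then of order $R$ on average along segments that sweep out the ball of radius $R$. Jensen's inequality turns this into a bound on the volume of that ball by an integral over the parameter. The expectation of the integral involves only one parameter value at a time.

### 1.1 Related Work

The privacy of the Laplace mechanism is due to Dwork et al. [2], and perturbed histograms were analyzed by Wasserman and Zhou [10]. The proof in [7], the only proof of the theorem that we know in the literature, bounds the gradient error uniformly. It handles the sampling error with a bracketing tail bound for empirical processes. It handles the noise with a net, a bound on the largest noise variable, and a concentration inequality for Laplace variables. A further lemma, proved there in one dimension, locates a zero of the gradient.

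General methods offer other routes. The textbook method combines a maximal inequality with peeling over shells [9, Section 5.8]. Sobolev's inequality can supply the maximal inequality from pointwise moments, as in Yoshida's work [11] on the Ibragimov–Has'minskii approach. Deterministic inequalities based on fixed point theorems [6] require control of the sample Hessian, which need not exist under (A2). The work closest in form to ours is that of Golubev and Spokoiny [5]. They also start from pointwise exponential moments and integrate a decaying weight over the parameter space, but they bound local suprema through covering numbers at all dyadic scales.

The ideas behind our Lemma 3 are classical. Averaging along segments is the usual proof of Morrey's inequality [4, Chapter 7]. Controlling increments by an exponential integral goes back to Garsia, Rodemich and Rumsey [3]. The Jensen step is a change of measure of the kind used in PAC-Bayesian analysis [1]. Our contribution is to apply these ideas on the random ball determined by the estimator and read the result as a bound on its volume. This replaces both the maximal inequality and the peeling. None of the results just mentioned is used in the proof.

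## 2 Preliminaries

### 2.1 The perturbed histogram

Let $X,X_1,\dots,X_n$ be i.i.d. in $[0,1]^d$. For a bandwidth $h$ with $1/h$ a positive integer, partition $[0,1]^d$ into $h^{-d}$ cubic cells of side $h$. The cell with index $\mathbf r$ has center $a_{\mathbf r}$ and contains $n_{\mathbf r}$ observations. We write $a(x)$ for the center of the cell containing $x$, so that $|a(x)-x|\le\sqrt d\,h/2$. Throughout, $|\cdot|$ is the Euclidean norm.

At privacy level $\alpha>0$, the released counts are $n_{\mathbf r}+z_{\mathbf r}$. The $z_{\mathbf r}$ are i.i.d., independent of the data, with density $\frac\alpha4e^{-\alpha|z|/2}$. Direct integration gives
$$Ee^{cz_{\mathbf r}}=\big(1-(2c/\alpha)^2\big)^{-1},\qquad |2c/\alpha|<1. \tag{1}$$

### 2.2 M-estimators

Let $m(x,\theta)$ be a contrast function with $\theta\in\Theta\subseteq\mathbf R^p$. The target $\theta^*$ minimizes $M(\theta)=Em(X,\theta)$. The private objective is
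$$M_{n,\mathrm{PH}}(\theta)=\frac1n\sum_{\mathbf r}(n_{\mathbf r}+z_{\mathbf r})\,m(a_{\mathbf r},\theta)
=\frac1n\sum_{i=1}^n m(a(X_i),\theta)+\frac1n\sum_{\mathbf r}z_{\mathbf r}\,m(a_{\mathbf r},\theta). \tag{2}$$
Primes denote derivatives in $\theta$.

## 3 Convergence Rate

We work under the conditions of [7]. Let $\Theta_0\subseteq\Theta$ be a neighborhood of $\theta^*$ in $\mathbf R^p$, and let $C_1,C_2>0$.

- **(A1)** The gradient $g(x,\theta)=\partial m(x,\theta)/\partial\theta$ exists and satisfies $|g|\le C_1$ on $[0,1]^d\times\Theta_0$.
- **(A2)** On that set, $g$ is $C_2$-Lipschitz in $x$ and in $\theta$.
- **(A3)** $M$ is twice differentiable and $M''(\theta^*)$ is positive definite.

By (A1), (A2) and dominated convergence, $M'(\theta)=Eg(X,\theta)$ in the interior of $\Theta_0$, and both $M$ and $M_{n,\mathrm{PH}}$ are continuously differentiable there.

Let $B_R$ be the closed ball of radius $R$ centered at $\theta^*$. Since $M'(\theta^*)=0$, condition (A3) and Taylor's formula give $s,\lambda>0$ such that $B_s$ lies in the interior of $\Theta_0$ and
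$$M(\theta)-M(\theta^*)\ge\lambda|\theta-\theta^*|^2,\qquad\theta\in B_s. \tag{3}$$
These constants do not depend on $n$, $h$ or $\alpha$.

Let $\hat\theta$ be any measurable minimizer of $M_{n,\mathrm{PH}}$ over the compact set $B_s$, for example the lexicographically first one. Its accuracy is governed by
$$\nu=\frac{2C_1}{\sqrt n}+C_2\sqrt d\,h+\frac{4C_1}{\alpha nh^{d/2}}. \tag{4}$$
The three terms come from sampling, binning and the added noise.

**Theorem 1.** *Under (A1)–(A3), for every $n$, $h$ and $\alpha$,*
$$E|\hat\theta-\theta^*|^p\le c_p\,(\nu/\lambda)^p,\qquad c_p=20p\cdot p!\,(3e\sqrt p)^p .$$

Choosing the bandwidth gives Lei's theorem, which is part (a) below, and a version without the logarithm.

**Corollary 2.** *Assume (A1)–(A3) and fix $\alpha>0$.*

*(a) If $h\asymp(\sqrt{\log n}/n)^{2/(d+2)}$, then*
$$|\hat\theta-\theta^*|=O_P\Big(n^{-1/2}\vee(\sqrt{\log n}/n)^{2/(d+2)}\Big).$$

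*(b) If $h\asymp n^{-2/(d+2)}$, then*
$$|\hat\theta-\theta^*|=O_P\big(n^{-1/2}\vee n^{-2/(d+2)}\big).$$

*In both cases, $\hat\theta$ is a local minimizer of $M_{n,\mathrm{PH}}$ on $\Theta$ with probability tending to one.*

Existence with probability tending to one is also the sense in which the theorem is established in [7], and the qualification cannot be dropped. For example, take $d=1$, $\Theta=\mathbf R$ and $m(x,\theta)=(x-\theta)^2$. With positive probability the perturbed counts have a negative sum, and then the objective is strictly concave.

The proofs are in the Appendix.

## 4 Further Discussion

Part (b) improves the bound in (a) for every $d\ge2$. In particular, it gives the parametric rate $n^{-1/2}$ when $d=2$. We do not claim that this improvement is beyond chaining methods, only that it needs no extra work here.

The proof uses less than (A1)–(A3). The Lipschitz condition in $\theta$ serves only to make $g$ continuous in $\theta$, and (A3) serves only to give (3). We have not optimized the constant $c_p$, and we do not treat the other utility results of [7].

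## Appendix

### A.1 Proof of Theorem 1

Translate the parameter so that $\theta^*=0$, and put $\Delta=M_{n,\mathrm{PH}}-M$. The argument rests on two lemmas.

The first lemma is deterministic. It says that a large drop in a function across a ball forces an exponential integral of its gradient to be large.

**Lemma 3.** *Let $R,\kappa,\sigma>0$, and let $F$ be continuously differentiable on a neighborhood of $B_R\subset\mathbf R^p$. If $F(0)-F(u)\ge3\kappa R^2$ for some $u\in B_R$, then*
$$\operatorname{vol}(B_R)\le e^p\int_{B_R}e^{\phi(\theta)}\,d\theta,\qquad\text{where }\ \phi(\theta)=\frac{|F'(\theta)|-\kappa|\theta|}{\sigma}.$$

*Proof.* Let $Y$ be uniform on $B_R$ and let $T$ be independent and uniform on $(0,1)$. For $x\in B_R$ put $W_x=x+T(Y-x)\in B_R$. Integrating $F'$ along the segment from $x$ to $Y$ gives
$$|F(x)-EF(Y)|\le(R+|x|)\,E|F'(W_x)|.$$
Applying this at $x=0$ and $x=u$, we get
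$$3\kappa R^2\le R\,E|F'(W_0)|+2R\,E|F'(W_u)|.$$
Hence $E|F'(W_x)|\ge\kappa R$ for some $x\in\{0,u\}$. For this $x$ we have $E\phi(W_x)\ge0$, because $|W_x|\le R$.

Given $T=t$, the point $W_x$ is uniform on a subset of $B_R$ of volume $t^p\operatorname{vol}(B_R)$. Since $E\log T=-1$, Jensen's inequality yields
$$e^{-p}\le\exp\Big(E\big[\phi(W_x)+p\log T\big]\Big)\le E\big[T^pe^{\phi(W_x)}\big]\le\frac1{\operatorname{vol}(B_R)}\int_{B_R}e^{\phi(\theta)}\,d\theta.\qquad\square$$

The second lemma bounds the gradient error at one fixed point. It treats sampling, binning and noise together.

**Lemma 4.** *Under (A1) and (A2), for each $\theta\in B_s$,*
$$E\exp\Big(\frac{|\Delta'(\theta)|}{\sqrt p\,\nu}\Big)\le20p .$$

*Proof.* Fix a unit vector $v$. By (2), $\langle v,\Delta'(\theta)\rangle/\nu$ equals the sum of independent variables $\sum_i\xi_i+\sum_{\mathbf r}c_{\mathbf r}z_{\mathbf r}$, where
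$$\xi_i=\frac{\langle v,\;g(a(X_i),\theta)-Eg(X,\theta)\rangle}{n\nu},\qquad c_{\mathbf r}=\frac{\langle v,\,g(a_{\mathbf r},\theta)\rangle}{n\nu}.$$
By (A1) and (A2), the three terms of (4) give, in order,
$$|\xi_i|\le n^{-1/2},\qquad|E\xi_i|\le n^{-1},\qquad|2c_{\mathbf r}/\alpha|\le h^{d/2}/2 .$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Ee^{\xi_i}\le1+2/n$. Together with (1) and Bernoulli's inequality, this gives
$$Ee^{\langle v,\Delta'(\theta)\rangle/\nu}\le(1+2/n)^n\,(1-h^d/4)^{-h^{-d}}\le\tfrac43e^2<10 .$$
Every $w\in\mathbf R^p$ satisfies $|w|/\sqrt p\le\langle v,w\rangle$ for one of the $2p$ signed coordinate vectors $v$. Summing the last display over these vectors proves the lemma. $\square$

*Proof of Theorem 1.* Let $R=|\hat\theta|$, $\kappa=\lambda/3$, $\sigma=\sqrt p\,\nu$ and $\omega=\operatorname{vol}(B_1)$. Since $M_{n,\mathrm{PH}}(\hat\theta)\le M_{n,\mathrm{PH}}(0)$, inequality (3) gives
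$$\Delta(0)-\Delta(\hat\theta)\ge M(\hat\theta)-M(0)\ge3\kappa R^2 .$$
For each realization of the data and the noise, apply Lemma 3 to $F=\Delta$ and enlarge the domain of integration from $B_R$ to $B_s$:
$$\omega R^p\le e^p\int_{B_s}e^{|\Delta'(\theta)|/\sigma}\,e^{-\kappa|\theta|/\sigma}\,d\theta .$$
This also holds trivially when $R=0$. The domain is no longer random, so Fubini's theorem and Lemma 4 give
$$\omega\,ER^p\le20p\,e^p\int_{\mathbf R^p}e^{-\kappa|\theta|/\sigma}\,d\theta=20p\,e^p\,p!\,\omega\,(\sigma/\kappa)^p .$$
Dividing by $\omega$ completes the proof. $\square$

### A.2 Proof of Corollary 2

In both cases $h^{-(d+2)/2}=O(n)$, so the last term of (4) is $O(h)$. Thus $\nu=O(n^{-1/2}\vee h)$, which tends to zero. Theorem 1 and Markov's inequality give $|\hat\theta-\theta^*|=O_P(n^{-1/2}\vee h)$, which is the stated rate in each case.

In particular, $|\hat\theta-\theta^*|<s$ with probability tending to one. On this event $\hat\theta$ minimizes $M_{n,\mathrm{PH}}$ over $B_s$ and lies in its interior, so it is a local minimizer on $\Theta$. $\square$
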